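\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{assump}[2]{\par\medskip\noindent\textbf{Assumption #1} (#2)\textbf{.}\ \itshape}{\par\medskip}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Pc}{\mathbb{P}_c}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PNS}[1]{\text{\normalfont #1-PNS}}

\title{Identification of Direct and Indirect Probabilities of Causation by Nested Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kawakami and Tian identified the controlled direct, natural direct, and natural indirect probabilities of necessity and sufficiency (PNS) under sequential ignorability and monotonicity. This paper gives a simpler proof of their theorems, with and without evidence. Monotonicity makes the relevant counterfactual events nested, so each measure is obtained by subtracting one probability from another. The proof uses no suprema, quantile functions, or densities. It applies to totally ordered outcomes and removes the common-support assumptions. We also correct several slips in the printed statements and show by examples that they need correcting.
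\end{abstract}

\section{Introduction}

\citet{Pearl1999} used counterfactuals to formalize the probability that a treatment is a necessary cause of an outcome, a sufficient cause, or both. For binary variables, these \emph{probabilities of causation} (PoC) are identified under exogeneity and monotonicity \citep{Tian2000}. \citet{KKT2024} treated outcomes in a totally ordered set.

Mediation analysis separates the influence that passes through an intermediate variable from the influence that does not \citep{Robins1992,Pearl2001,Imai2010}. \citet{Rubinstein2024} made such a separation for binary PoC. \citet{KT}, hereafter KT, defined controlled direct, natural direct, and natural indirect PNS (CD-PNS, ND-PNS, and NI-PNS) for ordered outcomes, and later considered two mediators \citep{KT2}. The main result of KT identifies ND-PNS and NI-PNS (their Theorem 2), also in a subpopulation described by post-treatment evidence (their Theorem 4). Their Theorems 1 and 3 do the same for CD-PNS.

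The proofs in KT attach to each counterfactual event a supremum in the domain of the latent noise, and then compute the probability of an interval between such suprema. This leaves three questions:
\begin{center}
(\textbf{Q1}). \emph{Can the formulas be proved without constructing any threshold for the noise?}\\[2pt]
(\textbf{Q2}). \emph{Do they hold without densities or a common support?}\\[2pt]
(\textbf{Q3}). \emph{Can one computation serve all the measures?}
\end{center}
We answer all three affirmatively. Under monotonicity, any two events of the form ``this potential outcome lies below that level'' are nested. Each measure is the probability of an intersection of such events minus a union of others. The intersection is its smallest member and the union is its largest member, so a single subtraction gives the formula.

The ingredients are classical. The subtraction is the binary argument of \citet{Pearl1999} and \citet{Tian2000}, and nested sublevel sets are a standard tool for comonotonic random vectors \citep{Dhaene2002}. Our contribution is to show that, with the usual mediation formula, they suffice for all four theorems. Appendix A contains the complete proof and uses no result of KT. Appendix B compares it with earlier arguments, and Appendix C justifies our corrections to the printed statements. Assumptions and theorems carry the same numbers as in KT.

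\section{Notations and Background}

We write $\I(\cdot)$ for an indicator, $s_+=\max\{s,0\}$, and $\Omega_V$ for the domain of $V$. The outcome domain has a total order $\preceq$ with strict part $\prec$. All functions, and the relation $\preceq$ on $\Omega_Y$, are measurable. We fix treatment values $x',x$, a level $y$, and a covariate value $c$, and put $\Pc=\mathbb{P}(\cdot\mid C=c)$.

\paragraph{Structural causal models (SCM).}
The model $\mathcal M$ of KT is
\[
C:=f_C(U_C),\quad X:=f_X(C,U_X),\quad M:=f_M(X,C,U_M),\quad Y:=f_Y(X,M,C,U_Y).
\]
Any variable may be a vector, and a \emph{unit} is a value of the exogenous variables. The domains of $U_Y$ and $\tilde U=(U_Y,U_M)$ are totally ordered. The potential outcomes are $M_x=f_M(x,C,U_M)$, $Y_{x,m}=f_Y(x,m,C,U_Y)$, and $Y_x=Y_{x,M_x}$.

A formula asserted at individual values of a continuous variable requires a choice of conditional distributions \citep[see][]{Gill2001}. For conditioning on treatment, mediator, or covariate values, we fix regular versions that depend only on the conditioning event and are concentrated on it. The independence and almost-sure statements in the assumptions are understood to hold for these versions at every value. This convention is implicit in KT and automatic for discrete variables.

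\paragraph{Probabilities of causation (PoC).}
All the measures are built from the events
\begin{gather*}
A=\{Y_{x'}\prec y\},\qquad B=\{Y_x\prec y\},\qquad R=\{Y_{x',M_x}\prec y\},\\
A_m=\{Y_{x',m}\prec y\},\qquad B_m=\{Y_{x,m}\prec y\}.
\end{gather*}
For example, the total PNS of \citet{KKT2024} is $\PNS{T}=\Pc(Y_{x'}\prec y\preceq Y_x)=\Pc(A\setminus B)$. We suppress the fixed arguments of each measure.

\paragraph{Causal mediation analysis.}
The observational counterparts of the five events are
\begin{gather*}
a=\Pc(Y\prec y\mid X=x'),\qquad b=\Pc(Y\prec y\mid X=x),\\
a_m=\Pc(Y\prec y\mid X=x',M=m),\qquad b_m=\Pc(Y\prec y\mid X=x,M=m),\\
\rho=\int_{\Omega_M}a_m\,\Pc(M\in dm\mid X=x).
\end{gather*}

\begin{assump}{1}{Sequential ignorability}
For all $z,z'\in\Omega_X$, $m\in\Omega_M$, and $c\in\Omega_C$,
\[
\{Y_{z',m},M_z\}\indep X\mid C=c\qquad\text{and}\qquad Y_{z',m}\indep M_z\mid C=c.
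\]
Every treatment value has positive mass or density given $C$, as does every mediator value given $(X,C)$.
\end{assump}

\noindent This is the standard assumption of \citet[Assumption 1]{Imai2010}, which KT invoke. The original also conditions the second statement on $X=z$, which is equivalent given the first. KT print the assumption with $z=z'$ only, but their Theorem 2 is false under that literal reading (Example 1 in Appendix C). The assumption yields the mediation formula of \citet{Pearl2001} and \citet{Imai2010}, which we use in the following form.

\begin{proposition}[Marginal probabilities]\label{prop}
Under SCM $\mathcal M$ and Assumption 1, for all $x^*$ and $m^*$:
\begin{enumerate}
\item[(i)] $A_m,B_m$ have probabilities $a_m,b_m$ under both $\Pc$ and $\Pc(\cdot\mid X=x^*,M=m^*)$;
\item[(ii)] $A,B,R$ have probabilities $a,b,\rho$ under both $\Pc$ and $\Pc(\cdot\mid X=x^*)$.
\end{enumerate}
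\end{proposition}

\section{Direct and Indirect PNS}

This section writes the measures of KT as probabilities of set differences and identifies them.

\subsection{Definition of CD-PNS, ND-PNS, and NI-PNS}

\begin{definition}[KT, Definition 3]\label{def}
\begin{align*}
\PNS{CD}&=\Pc(Y_{x',m}\prec y\preceq Y_{x,m})&&=\Pc(A_m\setminus B_m),\\
\PNS{ND}&=\Pc(Y_{x'}\prec y\preceq Y_x,\ Y_{x',M_x}\prec y)&&=\Pc\big((A\cap R)\setminus B\big),\\
\PNS{NI}&=\Pc(Y_{x'}\prec y\preceq Y_x,\ y\preceq Y_{x',M_x})&&=\Pc\big(A\setminus(B\cup R)\big).
\end{align*}
\end{definition}

\subsection{Identification of CD-PNS, ND-PNS, and NI-PNS}

\paragraph{Assumptions.}
Assumptions 2 and 3 of KT require the $Y_{z,m}$ and the $Y_{z',M_z}$, respectively, to have densities with a common support. We omit both. We keep their monotonicity conditions, each of which comes in two forms.

\begin{assump}{4}{Monotonicity over $f_Y$}
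Outside a null set of values of $U_Y$, the maps $u_Y\mapsto f_Y(z,m,c,u_Y)$, indexed by $(z,m,c)$, are all nondecreasing or all nonincreasing.
\end{assump}

\begin{assump}{5}{Monotonicity over $f_Y\circ f_M$}
Outside a null set of values of $\tilde U$, the maps $(u_Y,u_M)\mapsto f_Y(z',f_M(z,c,u_M),c,u_Y)$, indexed by $(z',z,c)$, are all nondecreasing or all nonincreasing.
\end{assump}

\noindent Two events are \emph{nested} if one contains the other. For a probability measure $\Q$, events $D,D'$ are \emph{$\Q$-nested} if $\Q(D\setminus D')=0$ or $\Q(D'\setminus D)=0$. The alternative conditions of KT then read as follows.

\begin{assump}{4$'$}{Monotonicity over $Y_{z,m}$}
For each $y,m,c$, the events $\{Y_{z,m}\prec y\}$, $z\in\Omega_X$, are pairwise $\Pc$-nested.
\end{assump}

\begin{assump}{5$'$}{Monotonicity over $Y_{z',M_z}$}
For each $y,c$, the events $\{Y_{z',M_z}\prec y\}$, $z,z'\in\Omega_X$, are pairwise $\Pc$-nested.
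\end{assump}

\paragraph{Lemmas.}
The first lemma is our only use of the order on the noise. The second is the subtraction.

\begin{lemma}\label{nest}
Take finitely many outcomes $Z$ of the form $Y_{z,m}$ under Assumption 4, or of the form $Y_{z',M_z}$ under Assumption 5. Within the almost sure set $S$ of units with $C=c$ on which they are monotone, the events $\{Z\prec t\}$ and $\{Z\preceq t\}$, for all these $Z$ and all $t\in\Omega_Y$, are pairwise nested.
\end{lemma}

\begin{lemma}\label{sub}
If the events $K_1,\dots,K_r,L_1,\dots,L_s$ $(r,s\ge1)$ are pairwise $\Q$-nested, then
\[
\Q\Big(\bigcap_iK_i\setminus\bigcup_jL_j\Big)=\Big(\min_i\Q(K_i)-\max_j\Q(L_j)\Big)_+ .
\]
\end{lemma}

\paragraph{Identification theorems.}
Applying Lemma \ref{sub} to Definition \ref{def} gives the following results.

\begin{theorem}[Identification of CD-PNS]\label{t1}
Under SCM $\mathcal M$ and Assumptions 1 and 4 (or 4$'$),
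\[
\PNS{CD}=(a_m-b_m)_+ .
\]
\end{theorem}

\begin{theorem}[Identification of ND-PNS and NI-PNS]\label{t2}
Under SCM $\mathcal M$ and Assumptions 1 and 5 (or 5$'$),
\[
\PNS{ND}=\big(\min\{a,\rho\}-b\big)_+,\qquad \PNS{NI}=\big(a-\max\{b,\rho\}\big)_+ .
\]
\end{theorem}

\paragraph{Remark 1.}
The formulas in Theorem \ref{t2} are exactly those of KT. Their Theorem 1 prints $\min\{\cdot,0\}$ where their Lemma 1 correctly has $\max\{\cdot,0\}$.

\section{Direct and Indirect PNS with Evidence}

This section conditions on the observed outcome. An interval of outcomes is a difference of two more sublevel events, so the same argument applies.

\subsection{Definitions of the measures with evidence}

Let $\mathcal I_Y$ be a nonempty interval $[y^l,y^u)$ or $[y^l,y^u]$. KT consider the evidence
\[
\mathcal E=(X=x^*,M=m^*,Y\in\mathcal I_Y)\qquad\text{and}\qquad\mathcal E'=(X=x^*,Y\in\mathcal I_Y).
\]

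\begin{definition}[KT, Definition 4]
$\PNS{CD}(\mathcal E)$ is CD-PNS with $\Pc(\cdot\mid\mathcal E)$ in place of $\Pc$. Likewise, $\PNS{T}(\mathcal E')$, $\PNS{ND}(\mathcal E')$, and $\PNS{NI}(\mathcal E')$ use $\Pc(\cdot\mid\mathcal E')$.
\end{definition}

\subsection{Identification of the measures with evidence}

Put $\Q=\Pc(\cdot\mid X=x^*,M=m^*)$ for $\mathcal E$, and $\Q=\Pc(\cdot\mid X=x^*)$ for $\mathcal E'$. Let $E^l=\{Y\prec y^l\}$. Let $E^u=\{Y\prec y^u\}$ for a half-open interval and $E^u=\{Y\preceq y^u\}$ for a closed one. Then $\{Y\in\mathcal I_Y\}=E^u\setminus E^l$, and the observational distribution determines
\[
p^l=\Q(E^l),\qquad p^u=\Q(E^u),\qquad\delta=p^u-p^l .
\]

When $\delta=0$ the evidence is a null event, and we prove the formulas in the following sense. \emph{Outside a single $\Q$-null set that does not depend on $\mathcal I_Y$, a unit with $Y\in\mathcal I_Y$ belongs to the counterfactual event exactly when the stated indicator is $1$.} In particular, for $\mathcal I_Y=\{t\}$, part (A) at the atoms of $Y$ and part (B) elsewhere give a version of the conditional probability given $Y=t$.

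\begin{theorem}[Identification of CD-PNS with evidence]\label{t3}
Under SCM $\mathcal M$ and Assumptions 1 and 4:

\smallskip\noindent{\normalfont(A).} If $\delta>0$, then $\PNS{CD}(\mathcal E)=\big(\min\{a_m,p^u\}-\max\{b_m,p^l\}\big)_+/\delta$.

\smallskip\noindent{\normalfont(B).} If $\delta=0$, then $\PNS{CD}(\mathcal E)=\I(b_m\le p^l<a_m)$.
\end{theorem}

\begin{theorem}[Identification of T-PNS, ND-PNS, and NI-PNS with evidence]\label{t4}
Under SCM $\mathcal M$ and Assumptions 1 and 5:

\smallskip\noindent{\normalfont(A).} If $\delta>0$, then
\begin{align*}
\PNS{T}(\mathcal E')&=\big(\min\{a,p^u\}-\max\{b,p^l\}\big)_+/\delta,\\
\PNS{ND}(\mathcal E')&=\big(\min\{a,\rho,p^u\}-\max\{b,p^l\}\big)_+/\delta,\\
\PNS{NI}(\mathcal E')&=\big(\min\{a,p^u\}-\max\{b,\rho,p^l\}\big)_+/\delta.
\end{align*}
{\normalfont(B).} If $\delta=0$, then
\begin{align*}
\PNS{T}(\mathcal E')&=\I(b\le p^l<a),\\
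\PNS{ND}(\mathcal E')&=\I(b\le p^l<\min\{a,\rho\}),\\
\PNS{NI}(\mathcal E')&=\I(\max\{b,\rho\}\le p^l<a).
\end{align*}
\end{theorem}

\paragraph{Remark 2.}
The formulas in parts (A) are exactly those of KT. In parts (B), KT print the comparisons in reverse, for instance $a\le p^l<b$, and their Theorem 3(B) has $a,b$ in place of $a_m,b_m$. Example 2 refutes the printed indicators. Our direction agrees with Theorem 5.1 of \citet{KKT2024}, which KT state that they extend.

\paragraph{Remark 3.}
The proof also allows $E^l$ to be empty or $E^u$ to be the whole space. It therefore covers the evidence $(X=x,\,y\preceq Y)$ and $(X=x',\,Y\prec y)$, which give the direct and indirect probabilities of necessity and of sufficiency.

\section{Conclusion}

The identification formulas for direct and indirect PNS follow from two facts. Sequential ignorability gives the probability of each counterfactual event, and monotonicity orders these events by inclusion. Discrete, continuous, mixed, and vector outcomes are handled together. Since Lemma \ref{sub} allows any number of events, it also reduces the path-specific PNS of \citet{KT2} to marginal probabilities under their structural monotonicity assumption.

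\appendix

\section{Appendix A: Proofs}

KT cite the mediation formula. We include its standard derivation so that the proof is self-contained.

\begin{proof}[Proof of Proposition \ref{prop}]
By Assumption 1, the variables $X$, $M_z$, and $Y_{x',m}$ are mutually independent under $\Pc$. Hence
\[
\Pc(A_m\mid X=x^*,M_z=m^*)=\Pc(A_m)\qquad\text{for all }x^*,z,m^*.
\]
For $z=x^*$ the conditioning event is $\{X=x^*,M=m^*\}$, and the further choice $(x^*,m^*)=(x',m)$ shows that the common value is $a_m$. Similarly, the law of $M_x$ given $X=x^*$ does not depend on $x^*$, so it is the law of $M$ given $X=x$. Since $R$ agrees with $A_m$ on $\{M_x=m\}$,
\[
\Pc(R\mid X=x^*)=\int\Pc(A_m\mid X=x^*,M_x=m)\,\Pc(M_x\in dm\mid X=x^*)=\rho .
\]
The case $x=x'$ shows that $\Pc(A\mid X=x^*)$ does not depend on $x^*$, so it equals its value $a$ at $x^*=x'$. Averaging over $x^*$ gives $\Pc(R)=\rho$ and $\Pc(A)=a$. Replacing $x'$ by $x$ handles $B_m$ and $B$.
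\end{proof}

\begin{proof}[Proof of Lemma \ref{nest}]
Reversing the order on the noise if necessary, assume that the outcomes are nondecreasing. Suppose that two of the events admit units $\omega\in D\setminus D'$ and $\omega'\in D'\setminus D$ in $S$. By symmetry, let the noise of $\omega$ be at most that of $\omega'$. The outcome defining $D'$ is then no larger at $\omega$ than at $\omega'$. So $\omega\in D'$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sub}]
After finitely many null sets are discarded, the events are pairwise nested. Then $K=\bigcap_iK_i$ is the smallest $K_i$, and $L=\bigcup_jL_j$ is the largest $L_j$. If $K\subseteq L$, both sides are $0$. Otherwise $L\subseteq K$, and both sides are $\Q(K)-\Q(L)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
The events $A_m,B_m$, respectively $A,B,R$, are pairwise $\Pc$-nested, by Lemma \ref{nest} or directly by the primed assumption. Apply Lemma \ref{sub} to $A_m\setminus B_m$, $(A\cap R)\setminus B$, and $A\setminus(B\cup R)$, and insert the probabilities from Proposition \ref{prop}.
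\end{proof}

\begin{proof}[Proof of Theorems \ref{t3} and \ref{t4}]
On the event that defines $\Q$, the observed $Y$ equals $Y_{x^*,m^*}$, respectively $Y_{x^*,M_{x^*}}$. Include this outcome in Lemma \ref{nest}, and work within the intersection of that event with $S$. This set has $\Q$-probability one and does not depend on $\mathcal I_Y$. Each target event has the form $K\setminus L$, where $K,L,E^l,E^u$ are pairwise nested. By nesting and Proposition \ref{prop}, the probabilities are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $K$ & $L$ & $\Q(K)$ & $\Q(L)$\\
\midrule
CD-PNS & $A_m$ & $B_m$ & $a_m$ & $b_m$\\
T-PNS & $A$ & $B$ & $a$ & $b$\\
ND-PNS & $A\cap R$ & $B$ & $\min\{a,\rho\}$ & $b$\\
NI-PNS & $A$ & $B\cup R$ & $a$ & $\max\{b,\rho\}$\\
\bottomrule
\end{tabular}
\end{center}

(A). Apply Lemma \ref{sub} to
\[
(K\setminus L)\cap\{Y\in\mathcal I_Y\}=(K\cap E^u)\setminus(L\cup E^l)
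\]
and divide by $\Q(Y\in\mathcal I_Y)=\delta$.

(B). Write $p=p^l=p^u$, and let $D$ be $K$ or $L$. By nesting, $p<\Q(D)$ forces $E^u\subseteq D$, and $p>\Q(D)$ forces $D\subseteq E^l$. The evidence $E^u\setminus E^l$ thus implies $D$ in the first case and excludes $D$ in the second. If $p\notin\{\Q(K),\Q(L)\}$, a unit satisfying the evidence therefore lies in $K\setminus L$ exactly when $\Q(L)\le p<\Q(K)$, as claimed.

It remains to put the two tied values of $p$ into one null set. We have
\[
\mathcal I_Y\subseteq T_p:=\{t:\Q(Y\prec t)=\Q(Y\preceq t)=p\},
\]
and a closed interval with both ends in $T_p$ has probability $p-p=0$. If three independent copies of $Y$ all fall in $T_p$, one of them lies in the closed interval spanned by the other two. By Fubini's theorem this has probability zero, so $\Q(Y\in T_p)^3=0$. Hence $\{Y\in T_{\Q(K)}\cup T_{\Q(L)}\}$ is a null set that covers all ties and does not depend on $\mathcal I_Y$.
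\end{proof}

\section{Appendix B: Comparison with Earlier Proofs}

\paragraph{Thresholds for the noise.}
\citet{KKT2024} explain their formulas by trajectories that do not cross, and they already obtain expressions of the form ``minimum minus maximum'' (their Theorems 5.2 and 5.3). They and KT work with thresholds such as $\sup\{\tilde u:Y_x(\tilde u)\prec y\}$. KT carry out eleven threshold computations, one for each measure and case, under the common-support assumptions.

To complete that argument, one must show that the suprema exist and decide on which side each boundary point falls. Existence can fail. If $Y=X+U_Y$ and $(U_Y,U_M)$ ranges over $\mathbb R^2$ in lexicographic order, the set $\{(u_Y,u_M):u_Y<y-x\}$ has no supremum. Comparing the events themselves removes both tasks. Moreover, KT reach Assumptions 4$'$ and 5$'$ through two further equivalence arguments, whereas here these assumptions are directly the hypothesis of Lemma \ref{sub}.

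\paragraph{Ranks and comonotonicity.}
For real outcomes, another route represents the joint law by quantile functions of one uniform variable \citep{Dhaene2002}. This idea underlies rank preservation \citep{Heckman1997}. \citet{KT2026} use comonotonicity to identify joint expectations of two real potential outcomes, including total PNS, without a mediator. Starting from Assumption 5, this route first needs the representation theorem, whose standard proof begins with the nesting in Lemma \ref{nest}. Our proof stops at that first step. It needs neither the uniform variable nor generalized inverses, and the outcome need not be real.

\section{Appendix C: Corrections to the Printed Statements}

Nothing in this appendix is used in Appendix A. In all examples $C$ is empty, $x'=x^*=0$, $x=1$, and $X$ is a fair coin independent of $(U_Y,U_M)$. We write $\Phi$ for the standard normal distribution function.

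\paragraph{Example 1 (Assumption 1 needs two treatment indices).}
Let $W$ be uniform on $(0,1)$, and let $\pi=(\pi_0,\pi_1,\pi_2)$ be an independent uniform permutation of $\{0,1,2\}$. Take $U_Y=(W,\pi)$ and $U_M=\pi$, ordered lexicographically with $W$ first. Let $q_0,q_1,q_2$ be the inverses of $t$, $t^2$, and $2t-t^2$ on $(0,1)$, and set
\[
M_z=\pi_z,\qquad Y_{0,\pi_j}=q_j(W),\qquad Y_{1,m}=q_1(W).
\]
Given $M_0$, the distribution function of $Y_{0,m}$ is $t$ if $M_0=m$, and $\frac12t^2+\frac12(2t-t^2)=t$ otherwise. Thus Assumption 1 holds for $z=z'$. Each $Y_{z',M_z}$ is $q_0(W)$ or $q_1(W)$, so Assumptions 3 and 5 of KT hold too. At $y=1/2$ we have $a=\rho=1/2$ and $b=1/4$, and the formula gives $\PNS{ND}=1/4$. The true value is $0$, because $R=B$.

For CD-PNS, the version with $z=z'$ does suffice under the hypotheses of KT. Our derivation of $\Pc(A_m)=a_m$ uses only that version, which settles Theorem \ref{t1}. For Theorem \ref{t3}, it gives $Z=Y_{x^*,m^*}$ the same law under $\Pc$ and $\Q$, and this law is atomless by their Assumption 2. The argument for part (B), applied to $Z$ under $\Pc$, shows that $Z$ determines $A_m$ on $S\cap\{Z\notin T_{a_m}\}$. This set has probability one under both measures, so $\Q(A_m)=a_m$. The same holds for $B_m$, and the proof proceeds unchanged.

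\paragraph{Example 2 (the printed signs).}
Let $U_Y$ be standard normal, let $M=U_M$ be an independent fair coin, and put $Y=X+U_Y$ and $y=1$. With the lexicographic order, Assumptions 1--5 of KT hold, and $a=\Phi(1)>b=\Phi(0)$. Here $\PNS{CD}=\Phi(1)-\Phi(0)$, whereas the printed Theorem 1 gives $0$. Given $X=0$ and $Y=t$ with any $t\in(0,1)$, we have $Y_0=t<1\le t+1=Y_1$. So CD-PNS, T-PNS, and ND-PNS with this evidence equal $1$. The printed indicators require $a\le p^l<b$ and give $0$.

\paragraph{Example 3 (the null set in part (B) is unavoidable).}
In Example 2, replace the outcomes by $Y_{0,m}=U_Y+\I(U_Y>0)$ and $Y_{1,m}=U_Y+\I(U_Y\ge0)$. The evidence $(X=0,Y=0)$ is a tie, with $p^l=a=b=1/2$. It forces $U_Y=0$, where $Y_0<1\le Y_1$. Redefining $Y_{1,m}$ to equal $Y_{0,m}$ preserves the assumptions and the observational distribution but makes this event impossible. Hence no observational formula is correct for every unit at a tie.

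\paragraph{Example 4 (the primed assumptions do not suffice with evidence).}
Let $Y=W+XV$, where $W$ is standard normal, $V$ and $M$ are fair coins, and all are independent. Assumptions 1--3 of KT hold. So do Assumptions 4$'$ and 5$'$, since $Y_0\le Y_1$ and $M$ has no effect. Take $y=0$ and $\mathcal I_Y=[-0.1,0)$. Then $a=p^u=1/2$ and $b=\frac12\{\Phi(0)+\Phi(-1)\}<\Phi(-0.1)=p^l$. Parts (A) would give the value $1$ for T-PNS and CD-PNS, but both equal $\mathbb P(V=1)=1/2$. Thus the equivalence of the primed and unprimed assumptions asserted in KT fails. Theorems \ref{t1} and \ref{t2} hold under either form, while Theorems \ref{t3} and \ref{t4}, which KT state under the unprimed form, do not extend to the primed one.

\end{document}
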